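\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin={26mm,26mm},vmargin={20mm,25mm}]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\let\Re\relax
\let\Im\relax
\DeclareMathOperator{\Re}{Re}
\DeclareMathOperator{\Im}{Im}
\DeclareMathOperator{\Int}{int}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{Closest Approach and Capture Time\\ in Pursuit along Closed Convex Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies pure pursuit of an evader running around a closed convex plane curve, which need not be smooth. The pursuer starts strictly inside the curve and moves at $n$ times the evader's speed. There are four results. First, for $0<n<1$ we determine the long-run closest approach up to absolute constant factors, uniformly in the curve and in $n$. For an ellipse with semi-axes $a\ge b$ it is comparable to $b\min\{\sqrt{1-n},(b/a)^n\}$, and we find the exact leading constants as $n\uparrow1$ and as $b/a\to0$. Second, capture is impossible for $n=1$. Third, for each fixed curve and starting point we find the leading asymptotics of the capture time as $n\downarrow1$. Its order is $(n-1)^{-1/2}$ if the curvature is square integrable, and logarithmic if the curve has a corner. Fourth, convexity cannot be dropped: for every $0<n<1$ there is a smooth simple closed curve on which no pursuer stays bounded away from the evader. The first three results address the three questions on the ellipse raised by Yoshihara.
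\end{abstract}

\section{Introduction}\label{sec:intro}
Two quantities measure the outcome of a chase: the distance by which a slow pursuer misses, and the time that a fast pursuer needs. This paper shows how both can be read off from the shape of the evader's path.

We work with classical pure pursuit in the plane. The evader follows a prescribed closed path, the pursuer always heads for the evader, and the pursuer's speed is a fixed multiple $n$ of the evader's. Bouguer \cite{Bouguer} solved the problem for a straight path, and Hathaway \cite{Hathaway} treated the circle; see \cite{Barton,Nahin} for the history. For the circle the equations are autonomous, and the equal-speed case is a textbook exercise \cite[Exercise~7.1.9]{Strogatz}. Von Moll et al.\ \cite{VonMoll} approximated the intercept time for a circular path, and Shekhawat and Sinha \cite{SS} studied the dependence of the circular system on $n$ by numerical continuation. For a general evader in a compact CAT$(0)$ domain and $n=1$, the separation tends to zero \cite{ABG,Jun}. That result does not decide whether zero is reached.

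The closest earlier work is that of Yoshihara \cite{Y}, on an ellipse with semi-axes $a\ge b$. For $n<1$ it proves that a pursuer starting inside never captures the evader and converges to a periodic motion. The least separation $r^*$ along this motion is shown to be positive, but no lower bound is given. For $n>1$ it bounds the capture time from above by a multiple of $1/(n-1)$, and from below by a quantity that stays bounded as $n\downarrow1$. Three problems are posed in \cite[Sect.~7]{Y}: to sharpen the bound on the capture time, to exclude capture for $n=1$, and to estimate or evaluate $r^*$ in terms of $a$, $b$ and $n$. The extension to other closed curves is also left open there.

We treat these problems for the boundary of an arbitrary convex body $K$, of perimeter $L$. The answers involve two functions of a length $r$. With $t$ denoting arc length and $\varphi$ the tangent angle, the first is
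\[
 \beta(r):=\frac1{2L}\int_0^L\Bigl(\int_{-\infty}^te^{-(t-s)/r}\,d\varphi(s)\Bigr)^2dt .
\]
It measures the mean square turning at scale $r$. The second is $\omega(r):=\min\{1,w(r)/r\}$, where $w(r)$ is the least breadth of a cap of $K$ of height $r$ (Section~\ref{sec:notation}). It is small when $K$ has a sharp tip at that scale. In (A)--(C) the pursuer starts in the interior of $K$, and $\asymp$ means equality up to absolute constant factors.
\begin{enumerate}
\item[(A)] Let $0<n<1$ and define $\ell$ by $\beta(\ell)=1-n$. The upper and lower limits $R^*$ and $r^*$ of the separation satisfy
\[
 R^*\asymp\ell,\qquad r^*\asymp\ell\,\omega(\ell)^{1+n}
\]
(Theorem~\ref{thm:closest}). For the ellipse this gives $r^*\asymp b\min\{\sqrt{1-n},(b/a)^n\}$ (Corollary~\ref{cor:ellipse}). The exact constants as $n\uparrow1$ and as $b/a\to0$ are given in Corollary~\ref{cor:smooth} and Proposition~\ref{prop:flat}.
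\item[(B)] If $0<n\le1$, capture does not occur (Proposition~\ref{prop:nocapture}).
\item[(C)] Fix $K$ and the starting point. If $\partial K$ has no corners, the capture time is asymptotic to $\int_0^Ldr/(n-1+\beta(r))$ as $n\downarrow1$. Otherwise it is asymptotic to an explicit multiple of $\log\frac1{n-1}$ (Theorem~\ref{thm:time}). On an ellipse, the order $(n-1)^{-1}$ of \cite[Theorem~2]{Y} can therefore be lowered to $(n-1)^{-1/2}$ and no further.
\item[(D)] For every $0<n<1$ there is a smooth, simple, closed, non-convex path on which every pursuit either ends in capture or has separation with lower limit zero (Proposition~\ref{prop:nonconvex}).
\end{enumerate}

Three tools are used for (A)--(C). The first is the distance of the pursuer from a supporting line, a linear variant of the quadratic ``depth'' of \cite{Y}. The second is a comparison with a scalar linear equation, which produces $\beta$. The third comes from the two classical integrals of pursuit of an evader on a straight line (see \cite{Shneydor,ST}). Neither is conserved on a curved path. On a convex path, however, one of them obeys a maximum formula like that of a support function (Lemma~\ref{lem:dual}), and the other bounds the time spent at close range (Lemma~\ref{lem:time}). The maximum formula is the source of the exponent $1+n$. We also use the fact that two pursuers never move apart, which is due to \cite{Jun} and \cite[Lemma~9]{Y}.

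Section~\ref{sec:formulation} states the problem, and Section~\ref{sec:derivation} derives the equations and the properties of $\beta$ and $\omega$. Section~\ref{sec:analysis} proves the general results. Section~\ref{sec:ellipse} specializes them to the ellipse.

\section{Formulation}\label{sec:formulation}
Identify the plane with $\mathbb C$. Let $K$ be a compact convex set with non-empty interior and perimeter $L$, so that $\operatorname{diam}K\le L/2$. The evader $\bE(t)$ runs counterclockwise along $\partial K$ with unit speed, and a time interval of length $L$ is called a \emph{lap}. The pursuer obeys
\begin{equation}\label{eq:pursuit}
 \dot\bP=n\,\frac{\bE-\bP}{|\bE-\bP|},\qquad n>0 .
\end{equation}
We write $\bE-\bP=\rho e^{i\theta}$ with $\rho>0$. A solution can be continued uniquely until $\rho$ tends to $0$ at a finite time, and this event is \emph{capture}. An \emph{interior solution} is one with $\bP(0)\in\Int K$.

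\section{Derivation of the Dynamical System}\label{sec:derivation}
\subsection{The dynamical system}
We have $\dot\bE=e^{i\varphi}$ almost everywhere, where $\varphi$ is non-decreasing and gains $2\pi$ per lap. Its jumps $\gamma_j\in(0,\pi)$ in one lap are the exterior angles at the \emph{corners} of $K$. Let $\gamma_{\max}<\pi$ be the largest of them, with $\gamma_{\max}=0$ if there are none.

At a corner we let the clock stop while the tangent turns. Precisely, a \emph{moment} is a pair $(t,\varphi)$ with $\varphi(t-)\le\varphi\le\varphi(t+)$, and moments are labelled by $\sigma=t/L+\varphi$. Both $t$ and $\varphi$ are non-decreasing Lipschitz functions of $\sigma$. Relations between differentials are understood as relations between $\sigma$-derivatives, valid almost everywhere. At every moment the line through $\bE$ with direction $e^{i\varphi}$ supports $K$ and has $K$ on its left.

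Put $\zeta:=\varphi-\theta$. As in \cite{Y}, differentiating $\bE-\bP$ gives
\begin{equation}\label{eq:system}
 d\rho=(\cos\zeta-n)\,dt,\qquad \rho\,d\theta=\sin\zeta\,dt,\qquad d\zeta=d\varphi-d\theta .
\end{equation}
Fix a supporting line of $K$. Let $D\ge0$ and $\eta$ be the \emph{depths} of the evader and the pursuer, that is, their signed distances from this line, positive on the side of $K$. By \eqref{eq:pursuit},
\begin{equation}\label{eq:depth}
 \dot\eta=\frac n\rho\,(D-\eta)\ge-\frac{n\eta}\rho .
\end{equation}
Hence an interior solution stays in $\Int K$ as long as it exists. For such a solution we take the lift of $\theta$ for which $0<\zeta<\pi$. Then $\theta$ is strictly increasing in $t$, it gains between $\pi$ and $3\pi$ per lap, and
\begin{equation}\label{eq:logrho}
 d\log\rho=-\tan\frac\zeta2\,d\theta+(1-n)\frac{dt}\rho .
\end{equation}

\subsection{Notation}\label{sec:notation}
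We write $x\lesssim y$ if $x\le Cy$ with an \emph{absolute} constant $C$, and $x\asymp y$ if $x\lesssim y\lesssim x$. The symbol $\sim$ means that the ratio tends to $1$, and $\oint$ is an integral over one lap. For $r>0$ put
\begin{equation}\label{eq:xi}
 \xi_r(\sigma):=\int_{-\infty}^{\sigma}e^{-(t(\sigma)-t(\sigma'))/r}\,d\varphi(\sigma'),\qquad
 \beta(r)=\frac1{2L}\oint\xi_r^2\,dt .
\end{equation}
Thus $\xi_r$ is the periodic solution of $d\xi_r=d\varphi-\xi_r\,dt/r$, and it increases with $r$.

\begin{lemma}[the turning function]\label{lem:beta}\leavevmode
\begin{enumerate}
\item[\textup{(a)}] $\beta(r)/r$ is non-decreasing and $\beta(r)/r^2$ is non-increasing. Moreover $\beta(r)\ge2\pi^2r^2/L^2$.
\item[\textup{(b)}] For $r\le2L$ we have $\xi_r\lesssim1$ and $(\max\xi_r)^2\,r/L\lesssim\beta(r)\lesssim r/L$.
\item[\textup{(c)}] As $r\downarrow0$, $\xi_r$ decreases pointwise to $\xi_0:=\varphi-\varphi(t-)$, and $\max\xi_r\to\gamma_{\max}$.
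\end{enumerate}
\end{lemma}
\begin{proof}
(a) From $\oint\xi_r\,d\xi_r=0$ we get $\beta(r)/r=\frac1{2L}\oint\xi_r\,d\varphi$, which is non-decreasing. The other two claims follow from Parseval's identity,
\begin{equation}\label{eq:parseval}
 \frac{\beta(r)}{r^2}=\frac12\sum_{k\in\mathbb Z}\frac{|\kappa_k|^2}{1+(2\pi kr/L)^2},\qquad
 \kappa_k:=\frac1L\oint e^{-2\pi ikt/L}\,d\varphi,\quad \kappa_0=\frac{2\pi}L .
\end{equation}

(b) Summing over past laps gives $\xi_r\le2\pi/(1-e^{-1/2})$. The formula for $\beta(r)/r$ then gives the upper bound. At time $s$ after its maximum, $\xi_r$ is at least $e^{-s/r}\max\xi_r$, which gives the lower bound.

(c) The pointwise limit follows by dominated convergence. For $s>0$ and $r\le L$, $\xi_r$ is at most the turning during $[t-s,t]$ plus $Ce^{-s/r}$. The largest turning during an interval of length $s$ tends to $\gamma_{\max}=\max\xi_0$ as $s\downarrow0$.
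\end{proof}

In particular $\beta$ is a continuous increasing bijection of $(0,\infty)$. For $0<n<1$ we define $\ell$ by $\beta(\ell)=1-n$. Parts (a) and (b) give
\begin{equation}\label{eq:ell}
 (1-n)L\lesssim\ell\le L/4 .
\end{equation}

For a unit vector $\nu$, the \emph{cap} of height $r$ is
\[
 K(\nu,r):=\Bigl\{p\in K:\langle p,\nu\rangle\ge\max_K\langle\cdot,\nu\rangle-r\Bigr\}.
\]
Its \emph{breadth} is the length of its orthogonal projection onto $\nu^\perp$. The breadth is non-decreasing in $r$. Its ratio to $r$ is non-increasing, because a homothety of ratio $\lambda<1$ about a point where $\langle\cdot,\nu\rangle$ is maximal on $K$ maps $K(\nu,r)$ into $K(\nu,\lambda r)$. Let $w(r)>0$ be the infimum of the breadth over $\nu$, and put $\omega(r):=\min\{1,w(r)/r\}$. Then $\omega(r)\asymp\omega(r')$ whenever $r\asymp r'$.

\subsection{A linear comparison}
By \eqref{eq:system}, an interior solution satisfies $d\zeta=d\varphi-\zeta\,dt/\tilde\rho$, where $\tilde\rho:=\rho\,\zeta/\sin\zeta\ge\rho$.

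\begin{lemma}[comparison]\label{lem:comp}
If $\tilde\rho\le r$ between two moments $\sigma_0\le\sigma$, then
\[
 (\zeta-\xi_r)(\sigma)\le(\zeta-\xi_r)(\sigma_0)\,e^{-(t(\sigma)-t(\sigma_0))/r}.
\]
If $\tilde\rho\ge r$ there, the reverse inequality holds.
\end{lemma}
\begin{proof}
We have $d\bigl(e^{t/r}(\zeta-\xi_r)\bigr)=e^{t/r}\zeta\,(1/r-1/\tilde\rho)\,dt$.
\end{proof}

\section{Analysis of the Dynamical System}\label{sec:analysis}
\subsection{No Capture for $n\le1$}

\begin{proposition}\label{prop:nocapture}
If $0<n\le1$, no interior solution ends in capture.
\end{proposition}
\begin{proof}
Suppose $\rho\to0$ as $t\uparrow t_c<\infty$. The angles $\varphi$ and $\theta$ are monotone and bounded before $t_c$, so $\zeta$ has a limit. If this limit were less than $\pi$, \eqref{eq:logrho} would bound $\log\rho$ from below. So the approach is head-on, as in \cite[Lemma~5]{Y}, and $\zeta\ge\pi/2$ on some $[t_0,t_c)$. There \eqref{eq:system} and \eqref{eq:depth} give, for every supporting line,
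\[
 d\log\frac{\eta^{1+n}}{\rho^n}\ge-n(1+\cos\zeta)\frac{dt}\rho=-n\cot\frac\zeta2\,d\theta\ge-d\theta .
\]
Since $\eta(t_0)\ge\operatorname{dist}(\bP(t_0),\partial K)$, we get $\eta^{1+n}\ge c\rho^n$ on $[t_0,t_c)$, with $c>0$ independent of the line. For a given $t$ choose a supporting line through $\bE(t)$. Then $\eta(t)\le\rho(t)$, so $\rho(t)\ge c$, a contradiction.
\end{proof}

\subsection{Periodic Solution for $n<1$}\label{sec:periodic}
This subsection adapts the convergence argument of \cite{Y} so that $r^*$ is defined for every $K$. In Lemma~\ref{lem:weak}, $\bE$ may be any $L$-periodic Lipschitz path with $|\dot\bE|=1$ almost everywhere. A \emph{weak solution} is an $n$-Lipschitz curve that satisfies \eqref{eq:pursuit} wherever $\bP\ne\bE$. A locally uniform limit of weak solutions is a weak solution, even if the paths vary and converge uniformly.

\begin{lemma}\label{lem:weak}
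Let $0<n<1$. There is an $L$-periodic weak solution $\bP^*$ in the convex hull of the path. Let $\bP$ be a weak solution on $[0,\infty)$. If $\inf|\bE-\bP^*|>0$ or $\inf|\bE-\bP|>0$, then $|\bP-\bP^*|\to0$.
\end{lemma}
\begin{proof}
Replace the denominator in \eqref{eq:pursuit} by $\max\{\rho,\delta\}$. The convex hull is forward invariant, as in \eqref{eq:depth}, so Brouwer's theorem gives a periodic solution in it. Letting $\delta\downarrow0$ along a subsequence gives $\bP^*$.

A weak solution meets $\bE$ only on a null set of times, since $\dot\bP=\dot\bE$ almost everywhere on that set and $n<1$. Hence any two weak solutions satisfy, almost everywhere,
\begin{equation}\label{eq:contract}
 \frac d{dt}|\bP_1-\bP_2|^2=-2n(\rho_1+\rho_2)\bigl(1-\cos(\theta_1-\theta_2)\bigr)\le0 .
\end{equation}
So $|\bP-\bP^*|$ decreases to a limit $d_\infty$. A subsequence of the translates $\bP(\cdot+kL)$ converges to a bounded weak solution $\mathbf Q$ on $\mathbb R$ with $|\mathbf Q-\bP^*|\equiv d_\infty$. By \eqref{eq:contract}, $\mathbf Q$ and $\bP^*$ have the same heading almost everywhere. Thus $\mathbf Q-\bP^*$ is a constant vector parallel to this heading. One of the two curves never meets $\bE$, so its heading is continuous. If $d_\infty>0$ that heading is constant, which contradicts boundedness.
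\end{proof}

\begin{proposition}\label{prop:periodic}
Let $0<n<1$ and let the path be $\partial K$. Then $\bP^*$ is an interior solution, and every solution that does not end in capture converges to it.
\end{proposition}
\begin{proof}
Suppose that $\bP^*$ stays in $\partial K$. Let $U$ be a component of the non-empty open set $\{t:\bP^*\ne\bE\}$. For $t\in U$ take a supporting line through $\bP^*(t)$. Since $\eta\ge0$ and $\eta(t)=0$, \eqref{eq:depth} forces $\eta=D=0$ on $U\cap(-\infty,t]$. Hence the evader runs along one straight segment during $U$. So $U$ is bounded, and $\bP^*=\bE$ at both of its ends. The pursuer is then displaced by $|U|$ in time $|U|$, which contradicts $n<1$.

Therefore $\bP^*$ meets $\Int K$. By Proposition~\ref{prop:nocapture} and periodicity it always lies there. Lemma~\ref{lem:weak} gives the convergence.
\end{proof}

Let $r^*$ and $R^*$ be the minimum and maximum of $\rho$ along $\bP^*$. Every interior solution has $\liminf\rho=r^*$ and $\limsup\rho=R^*$.

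\subsection{Closest Approach for $n<1$}\label{sec:closest}
In this subsection $0<n<1$, and $\rho,\theta,\zeta$ belong to $\bP^*$. Then $\theta$ gains exactly $2\pi$ per lap. The periodicity of $\bP^*$ and of $\rho$ gives
\begin{equation}\label{eq:closing}
 \oint e^{i\theta}\,dt=0,\qquad \frac1L\oint(1-\cos\zeta)\,dt=1-n=\beta(\ell).
\end{equation}

\subsubsection{The straight-line integrals on a convex path}
For $0<\psi<\pi$ put
\[
 G(\psi):=\sin\psi\,\cot^n\frac\psi2=2\sin^{1-n}\frac\psi2\,\cos^{1+n}\frac\psi2 .
\]
Its logarithmic derivative $g(\psi)=(\cos\psi-n)/\sin\psi$ is decreasing, because $g'=(n\cos\psi-1)/\sin^2\psi$. The maximum of $G$ is attained at $\arccos n$, and
\begin{equation}\label{eq:G}
 G_{\max}=(1-n)^{\frac{1-n}2}(1+n)^{\frac{1+n}2}\in[1,2],\qquad
 \tfrac12\sin^{1+n}\psi\le G(\psi)\le(\pi-\psi)^{1+n}.
\end{equation}
The quantity $J:=\rho\,G(\zeta)\le2\rho$ is constant while the evader runs straight.

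\begin{lemma}[maximum formula]\label{lem:dual}
At any moment with $\varphi=\varphi_1$, the value of $J$ is
\[
 J(\varphi_1)=\max\bigl\{\rho(t)\,G(\varphi_1-\theta(t)):\ 0<\varphi_1-\theta(t)<\pi\bigr\}.
\]
Moreover $J\ge G_{\max}r^*$, with equality at every moment at which $\rho=r^*$.
\end{lemma}
\begin{proof}
The moments with $0<\varphi_1-\theta<\pi$ form an interval containing the given one. Since $d\log\rho=g(\zeta)\,d\theta$, on this interval
\[
 d\log\bigl(\rho\,G(\varphi_1-\theta)\bigr)=\bigl(g(\varphi-\theta)-g(\varphi_1-\theta)\bigr)\,d\theta .
\]
This is non-negative before the given moment, where $\varphi\le\varphi_1$, and non-positive after it. The formula follows. Choosing $t$ with $\varphi_1-\theta(t)=\arccos n$ gives $J\ge G_{\max}r^*$, and $J\le G_{\max}\rho$ by definition.
\end{proof}

For a stationary pursuer ($n=0$) this formula describes the support function of $K$ about the pursuer.

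\begin{lemma}[time spent at close range]\label{lem:time}
Let $m(r)$ be the time per lap during which $\rho<r$. Then $m(r)\le2\pi r/(1-n^2)$.
\end{lemma}
\begin{proof}
The function $W:=\min\{\rho,r\}\,(n+\cos\zeta)$ is periodic and Lipschitz in $\sigma$. Where $\rho<r$, \eqref{eq:system} gives $dW=(1-n^2)\,dt-\rho\sin\zeta\,d\varphi$. Almost everywhere else, $dW=-r\sin\zeta\,(d\varphi-d\theta)\ge-r\,d\varphi$. Hence $0=\oint dW\ge(1-n^2)m(r)-2\pi r$.
\end{proof}

\subsubsection{The largest separation and the separation at the tips}

\begin{lemma}\label{lem:scale}
We have $R^*\asymp\ell$, and one of the following holds:
\begin{enumerate}
\item[\textup{(I)}] $\max\zeta<3\pi/4$, $\zeta\le\xi_{4R^*}$ and $r^*\asymp\ell$;
\item[\textup{(II)}] $\max\zeta\ge3\pi/4$, $\max\xi_{4R^*}\ge\pi/4$ and $\ell\asymp(1-n)L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:comp} with $\sigma_0\to-\infty$ gives $\zeta\ge\xi_{r^*}$. As $1-\cos\zeta\ge2\zeta^2/\pi^2$, \eqref{eq:closing} gives $\beta(r^*)\lesssim\beta(\ell)$, so $r^*\lesssim\ell$ by Lemma~\ref{lem:beta}(a). Since $\dot\rho\le1-n$, \eqref{eq:ell} gives $R^*\le r^*+(1-n)L\lesssim\ell$.

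Wherever $\zeta\le3\pi/4$ we have $\tilde\rho\le4R^*$ and $\tan(\zeta/2)\le3$. If $\max\zeta<3\pi/4$, Lemma~\ref{lem:comp} gives $\zeta\le\xi_{4R^*}$. Then $\beta(\ell)\le\beta(4R^*)$ by \eqref{eq:closing}, so $R^*\ge\ell/4$. Also $r^*\ge e^{-6\pi}R^*$ by \eqref{eq:logrho}.

Suppose instead that $\max\zeta\ge3\pi/4$. The mean of $\cos\zeta$ is $n>0$, so on some interval $\zeta$ goes from $\pi/2$ to $3\pi/4$ without exceeding $3\pi/4$. At its end $\xi_{4R^*}\ge\pi/4$, by Lemma~\ref{lem:comp}. As $4R^*\le2L$, Lemma~\ref{lem:beta}(b) gives $\beta(4R^*)/R^*\gtrsim1/L$. Since $R^*\lesssim\ell$, Lemma~\ref{lem:beta}(a) gives $\beta(\ell)/\ell\gtrsim1/L$. With \eqref{eq:ell}, this is $\ell\asymp(1-n)L$. Finally, Lemma~\ref{lem:time} with $r\downarrow R^*$ gives $R^*\gtrsim(1-n)L$.
\end{proof}

The next lemma says that on a thin path the pursuer has fallen far behind by the time the evader reaches either tip. This prevents the effects of two tips from compounding.

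\begin{lemma}\label{lem:tips}
Put $S:=\oint|\sin\theta|\,dt$. If $S\le L/10$, then $\rho\gtrsim(1-n)L$ at every moment with $\varphi=\pm\pi/2$.
\end{lemma}
\begin{proof}
By \eqref{eq:closing}, the time per lap with $\cos\theta>0$ is at least $\frac12\oint|\cos\theta|\,dt\ge(L-S)/2$. The time with $|\sin\theta|>\frac12$ is at most $2S$. So $|\theta|\le\pi/6$ during a time at least $L/4$. By Lemma~\ref{lem:time}, $\rho\ge(1-n)L/30$ at one of these times. Lemma~\ref{lem:dual} and \eqref{eq:G} give $J(\pi/2)\gtrsim(1-n)L$, and $\rho\ge J/2$. A rotation by $\pi$ gives the claim for $\varphi=-\pi/2$.
\end{proof}

\subsubsection{The two-sided estimate}

\begin{theorem}[Closest approach]\label{thm:closest}
Let $K$ be a compact convex set with non-empty interior.
\begin{enumerate}
\item[\textup{(i)}] For $0<n<1$ we have $R^*\asymp\ell$ and $r^*\asymp\ell\,\omega(\ell)^{1+n}$, with constants independent of $K$ and $n$.
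\item[\textup{(ii)}] If $K$ is fixed and has no corners, then $r^*\sim R^*\sim\ell$ as $n\uparrow1$.
\end{enumerate}
\end{theorem}
\begin{proof}
The estimate for $R^*$ is in Lemma~\ref{lem:scale}. Write $\omega=\omega(\ell)$, and note that $|\dot\rho|\le2$.

\textbf{Step 1: the upper bound for $r^*$.} Since $r^*\lesssim\ell$, we may assume that $\omega$ is below a small absolute constant. Rotate the plane so that the right-hand cap $K(1,\ell)$ has breadth at most $2\omega\ell$. Then $K(1,r)$ has breadth at most $2\omega\max\{r,\ell\}$ for all $r$. In particular $K=K(1,L/2)$ has vertical width at most $\omega L$.

We claim that $S\le L/10$. If $n\ge\frac12$, note that $nS$ is the total variation of $\Im\bP^*$, which rises once and falls once per lap; so $nS\le2\omega L$. If $n<\frac12$, use $|\sin\theta|\le\omega L/\rho$ and Lemma~\ref{lem:time} to get
\[
 S\le m(\sqrt\omega\,L)+\sqrt\omega\,L\lesssim\sqrt\omega\,L .
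\]
Let $t_+$ be the time of a moment with $\varphi=\pi/2$, when the evader is at a rightmost point of $K$. Then $s:=\rho(t_+)/4\asymp\ell$. This is immediate in case (I) of Lemma~\ref{lem:scale}, and follows from Lemma~\ref{lem:tips} in case (II).

During $[t_+,t_++s]$ we have $\rho\ge2s$, and both players lie in $K(1,5s)$, which has breadth $\lesssim\omega s$. Hence $|\sin\theta|\lesssim\omega$ there. As $|\theta(t_+)|<\pi/2$, continuity gives $|\theta|\lesssim\omega$. Take a moment at time $t_++s$, with tangent angle $\varphi_1\ge\pi/2$. If $\varphi_1<\pi$, the evader has risen by at least $s\sin\varphi_1$ since $t_+$, so $\sin\varphi_1\lesssim\omega$. In either case $\pi-\zeta\lesssim\omega$ at this moment. Lemma~\ref{lem:dual} and \eqref{eq:G} give $r^*\le J(\varphi_1)\lesssim\ell\,\omega^{1+n}$.

\textbf{Step 2: normalization for the lower bound.} Define $\eps$ by $r^*=\eps^{1+n}\ell$. We must show that $\omega\lesssim\eps$. We may assume that $\eps$ is below a small absolute constant. Then case (II) holds, and $\ell\asymp(1-n)L$.

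From a moment with $\rho=r^*$, go back to the last moment with $\zeta\ge3\pi/4$ (possibly the same one), and call its time $t_1$. By \eqref{eq:logrho}, $\rho(t_1)\le e^{6\pi}r^*$. Rotate the plane so that $\varphi=\pi$ at this moment. Then $\bE(t_1)$ is a highest point of $K$, $\theta(t_1)\le\pi/4$, and $J(\pi)\lesssim r^*$. By Lemma~\ref{lem:dual}, \eqref{eq:G} and periodicity,
\begin{equation}\label{eq:slope}
 (\sin\theta)_+\lesssim\eps\,(\ell/\rho)^{1/(1+n)}\qquad\text{at all times.}
\end{equation}
Measure depths from the upper horizontal supporting line. Then
\begin{equation}\label{eq:top}
 \dot\eta=-n\sin\theta,\qquad D=\eta-\rho\sin\theta,\qquad \eta(t_1)\le\rho(t_1)\lesssim\eps\ell .
\end{equation}
By \eqref{eq:closing}, \eqref{eq:slope} and Lemma~\ref{lem:time},
\[
 S=2\oint(\sin\theta)_+\,dt\lesssim m(\sqrt\eps\,\ell)+\sqrt\eps\,L\lesssim\sqrt\eps\,L .
\]
Let $t_-<t_+\le t_1$ be the times of moments with $\varphi=-\pi/2$ and $\varphi=\pi/2$. Lemma~\ref{lem:tips} gives $\rho(t_\pm)\asymp\ell$. During $[t_-,t_+]$ the evader runs along the lower boundary of $K$ from a leftmost to a rightmost point, and $D$ is first non-decreasing and then non-increasing. The depth of the lower boundary is a non-negative concave function of the abscissa. Let $u:=\rho\cos\theta$ be the horizontal separation.

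\textbf{Step 3: the lower bound for $n\ge\frac12$.} On $(t_+,t_1)$ we have $\pi/2\le\varphi\le\pi$ and $-\pi/2<\theta\le\pi/4$. Hence $0<u\le\rho$ and $\dot u=\cos\varphi-n\cos\theta\le-n\cos\theta<0$. By \eqref{eq:top} and \eqref{eq:slope},
\[
 \eta(t_+)\le\eta(t_1)+\int_{t_+}^{t_1}(\tan\theta)_+\,|\dot u|\,dt
 \lesssim\eps\ell+\eps\int_0^{R^*}(\ell/u)^{1/(1+n)}\,du\lesssim\eps\ell ,
\]
where we used $1/(1+n)\le\frac23$.

Put $s:=\rho(t_+)/4\asymp\ell$ and $I:=[t_+-s,t_+]$. On $I$ we have $\rho\asymp s$, so $(\sin\theta)_+\lesssim\eps$. Integrating $\dot\eta$ backward from $t_+$ gives $\eta\lesssim\eps s$ on $I$. Since $\eta(t_+-s)\ge0$ and $n\ge\frac12$, it also gives $\int_I|\sin\theta|\,dt\lesssim\eps s$. By \eqref{eq:top},
\begin{equation}\label{eq:area}
 \int_ID\,dt\lesssim\eps s^2 .
\end{equation}

As $D\ge0$ is $1$-Lipschitz and $\eps$ is small, \eqref{eq:area} forces $D\le s/4$ on $I$. At $t_+$ we therefore have $|\rho\sin\theta|\le s$, and so $u>3s$. Thus $K$ has horizontal width greater than $s$, and $I\subset[t_-,t_+]$. The variation of $D$ on $I$ is at most $s/2$, so the evader advances horizontally by at least $s/2$ during $I$.

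A non-negative concave function on an interval is at most twice its mean. By \eqref{eq:area}, the lower boundary of $K(1,s/2)$ therefore has depth $\lesssim\eps s$. Hence $w(s/2)\lesssim\eps s$, and $\omega\lesssim\eps$.

\textbf{Step 4: the lower bound for $n<\frac12$.} Now $\ell\asymp L$. Let $v\ge w(\ell)$ be the vertical width of $K$. It suffices to show that $v\lesssim\eps L$. By Lemma~\ref{lem:time}, the increasing rearrangement of $\rho$ at $\tau\in(0,L)$ is at least $\max\{r^*,\tau/9\}$. Hence
\[
 \oint(\ell/\rho)^{1/(1+n)}\,dt\lesssim\frac Ln,\qquad \oint\frac{dt}\rho\lesssim\log\frac1\eps .
\]
The first estimate, with \eqref{eq:slope} and \eqref{eq:top}, gives $\max\eta\le\eta(t_1)+n\oint(\sin\theta)_+\,dt\lesssim\eps L$. Integrating \eqref{eq:depth} over a lap and using the second estimate, we get
\begin{equation}\label{eq:balance}
 \oint\frac D\rho\,dt=\oint\frac\eta\rho\,dt\lesssim\eps L\log\frac1\eps .
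\end{equation}
The left-hand side is at least $v^2/L$, because $D$ is $1$-Lipschitz with maximum $v$. So $v/L$ is small when $\eps$ is.

Since $u(t_-)<0<u(t_+)$, there is $t_0\in(t_-,t_+)$ with $u(t_0)=0$, and so $\rho(t_0)\le v$. As $\rho(t_\pm)\asymp L$, we have $|t_0-t_\pm|\ge2cL$ for an absolute constant $c>0$. The variation of $D$ on $[t_-,t_+]$ is at most $2v$. So for $|t-t_0|\le cL$, the abscissa of the evader is at distance at least $cL-2v\gtrsim L$ from both ends of its range. Concavity gives $D\gtrsim v$ at these times, while $\rho\le v+2|t-t_0|$.

The left-hand side of \eqref{eq:balance} is therefore $\gtrsim v\log(L/v)$. Thus $(v/L)\log(L/v)\lesssim\eps\log(1/\eps)$. Since $v/L$ and $\eps$ are both small, this gives $v\lesssim\eps L$ and proves (i).

\textbf{Step 5: proof of (ii).} As $n\uparrow1$ we have $R^*\lesssim\ell\to0$, so $\max\xi_{4R^*}\to0$ by Lemma~\ref{lem:beta}(c). Thus case (I) holds and $\max\zeta\to0$. By \eqref{eq:logrho}, $R^*/r^*\to1$. Lemma~\ref{lem:comp} now gives $\xi_{r^*}\le\zeta\le\xi_{(1+o(1))r^*}$. By \eqref{eq:closing} and Lemma~\ref{lem:beta}(a), $\beta(r^*)\sim\beta(\ell)$ and hence $r^*\sim\ell$.
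\end{proof}

\begin{remark}
A faster pursuer may miss by much more. For an $a\times b$ rectangle with $b<a$, Lemma~\ref{lem:beta} gives $\ell\asymp(1-n)a$, and $\omega(r)\asymp\min\{1,b/r\}$. Hence $r^*\asymp b\sqrt{b/a}$ for $n=\frac12$, whereas $r^*\asymp b$ for $n=1-b/a$.
\end{remark}

\subsection{Capture Time as $n\downarrow1$}\label{sec:time}
Fix $K$, $\bE(0)$ and $\bP(0)\in\Int K$. For $n\ge1$ the separation is strictly decreasing. For $0\le r<\rho(0)$ and $(n,r)\ne(1,0)$, let $T(n,r)$ be the time at which it reaches $r$. Thus $T(n,0)$ is the capture time.

\begin{theorem}[Capture time]\label{thm:time}
The time $T(n,r)$ is finite, and as $(n,r)\to(1,0)$ the following hold.
\begin{enumerate}
\item[\textup{(i)}] If $K$ has no corners, then $\displaystyle T(n,r)\sim\int_r^L\frac{ds}{n-1+\beta(s)}$.
\item[\textup{(ii)}] If $K$ has a corner, then $\displaystyle T(n,r)\sim\frac L\Gamma\log\frac1{n-1+r/L}$, where $\displaystyle\Gamma:=-2\sum_j\log\cos\frac{\gamma_j}2$.
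\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Step 1: equal speeds.} For $n>1$, finiteness follows from $\dot\rho\le1-n$. For $n=1$ the solution is global by Proposition~\ref{prop:nocapture}, and $\int_0^\infty(1-\cos\zeta)\,dt\le\rho(0)$. Hence $\liminf\zeta=0$, and by \eqref{eq:system}
\[
 \pi\rho(t+L)\le\int_t^{t+L}\sin\zeta\,dt\longrightarrow0 .
\]

\textbf{Step 2: confining the angle.} Put $\bar\zeta:=(\pi+\gamma_{\max})/2$ and $M:=\bar\zeta/\sin\bar\zeta$. Fix a small $\delta>0$ with $\gamma_{\max}+2\delta<\bar\zeta$. Below, constants in $O(\cdot)$ depend only on $K$. Those in $O_\delta(\cdot)$ may also depend on $\delta$ and on the starting point. By Lemma~\ref{lem:beta}(c), choose $r_0\le\delta L$ such that
\[
 \max\xi_{Mr_0}\le\gamma_{\max}+\delta,\qquad \oint(\xi_{Mr_0}-\xi_0)\,d\varphi\le\delta .
\]
By Step 1, for $n=1$ there is a moment, at a time $t_0$, with $\rho<r_0$ and $\zeta<\delta$. By continuous dependence the same holds there for all $n$ near $1$, with $\rho(t_0)$ bounded away from $0$. From then on, $\tilde\rho\le Mr_0$ as long as $\zeta\le\bar\zeta$. Lemma~\ref{lem:comp} and continuity therefore give
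\begin{equation}\label{eq:confine}
 \xi_0\le\zeta\le\xi_{Mr_0}+\delta\le\gamma_{\max}+2\delta
\end{equation}
for the rest of the pursuit. The first inequality holds because $\theta<\varphi(t-)$.

Put $r_1:=r+(n-1)L/\delta$, which tends to $0$. Let $t_k:=t_0+kL$ and $\rho_k:=\rho(t_k)$, and let $N$ be the largest integer with $t_N\le T(n,r_1)$. Since $\dot\rho\le1-n$,
\begin{equation}\label{eq:TN}
 T(n,r)=NL+O_\delta(1).
\end{equation}
On $[t_0,T(n,r_1)]$ we have $(n-1)/\rho\le\delta/L$. By \eqref{eq:logrho} and \eqref{eq:confine}, $\log\rho$ drops there by $O(1)$ in any time at most $L$, and by $O(\delta)$ if there are no corners. In particular $N\to\infty$.

\textbf{Step 3: no corners.} Here $\zeta\le2\delta$. Let $1\le k<N$. On $[t_{k-1},t_{k+1}]$, $\tilde\rho$ lies between two numbers $r_-\le r_+$, both of the form $(1+O(\delta))\rho_k$. Lemma~\ref{lem:comp} gives, on $[t_k,t_{k+1}]$,
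\[
 \xi_{r_-}-O(e^{-L/r_+})\le\zeta\le\xi_{r_+}+O(e^{-L/r_+}).
\]
By Lemma~\ref{lem:beta}(a), $\beta(r_\pm)=(1+O(\delta))\beta(\rho_k)$ and $e^{-L/r_+}\le2(r_+/L)^2=O\bigl(\delta\sqrt{\beta(\rho_k)}\bigr)$. Taking $L^2$ norms over the lap, we obtain
\[
 \rho_k-\rho_{k+1}=(n-1)L+\int_{t_k}^{t_{k+1}}(1-\cos\zeta)\,dt=(1+O(\delta))\,L\,\bigl(n-1+\beta(\rho_k)\bigr).
\]

Let $F$ be the integral in (i). Each interval $[\rho_{k+1},\rho_k]$ thus contributes $(1+O(\delta))L$ to $F$. The intervals $[\rho_1,L]$ and $[r,r_1]$ contribute $O_\delta(1)$. The interval $[r_1,\rho_N]$ has length $O(\delta r_1)$, so comparison with $[r_1,2r_1]$ shows that it contributes $O(\delta F)$. By \eqref{eq:TN}, $T(n,r)=(1+O(\delta))F+O_\delta(1)$. Since $\beta(s)\lesssim s/L$, we have $F\to\infty$. As $\delta$ is arbitrary, (i) follows.

\textbf{Step 4: corners.} By \eqref{eq:system},
\[
 d\log\bigl(\rho(1+\cos\zeta)\bigr)=-\tan\frac\zeta2\,d\varphi-(n-1)\frac{dt}\rho .
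\]
We have $\oint\tan(\xi_0/2)\,d\varphi=\sum_j\int_0^{\gamma_j}\tan(x/2)\,dx=\Gamma\in(0,\infty)$. By \eqref{eq:confine} and the choice of $r_0$, $\log(\rho(1+\cos\zeta))$ drops by $\Gamma+O(\delta)$ in each of the $N$ laps. Since $\zeta\le\bar\zeta$ and $\log(\rho_N/r_1)=O(1)$,
\[
 N\bigl(\Gamma+O(\delta)\bigr)=\log\frac1{n-1+r/L}+O_\delta(1).
\]
With \eqref{eq:TN}, this gives (ii).
\end{proof}

\begin{corollary}[square integrable curvature]\label{cor:smooth}
Suppose that $d\varphi=\kappa\,dt$ with $B:=\frac1L\oint\kappa^2\,dt<\infty$. For a fixed interior starting point,
\[
 r^*\sim\sqrt{\frac{2(1-n)}B}\quad(n\uparrow1),\qquad
 \rho(t)\sim\frac2{Bt}\quad(n=1,\ t\to\infty),\qquad
 T(n,0)\sim\frac\pi{\sqrt{2B(n-1)}}\quad(n\downarrow1).
\]
\end{corollary}
\begin{proof}
By \eqref{eq:parseval}, $\beta(r)\sim Br^2/2$ as $r\downarrow0$. Insert this in Theorems~\ref{thm:closest}(ii) and~\ref{thm:time}(i).
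\end{proof}

These are the familiar scaling laws of the saddle-node equation $\dot\rho=1-n-B\rho^2/2$; see \cite[Sect.~4.3]{Strogatz}.

\subsection{Failure without Convexity}

\begin{proposition}\label{prop:nonconvex}
For every $0<n<1$ there is a smooth simple closed path for which every solution of \eqref{eq:pursuit}, wherever it starts, either ends in capture or has $\liminf_{t\to\infty}\rho=0$.
\end{proposition}
\begin{proof}
Consider closed unit-speed paths of length $2\pi$, with the topology of uniform convergence. Call such a path \emph{safe} if the periodic weak solution $\bP^*$ of Lemma~\ref{lem:weak} never meets $\bE$. By that lemma, $\bP^*$ is then the only periodic weak solution. Define the \emph{index} of a safe path as the winding number of $\bE-\bP^*$ about $0$. If $\bE_j\to\bE$ and $\bE$ is safe, compactness and uniqueness give $\bP_j^*\to\bP^*$ uniformly. So the safe paths form an open set, on which the index is locally constant.

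The unit circle is safe and has index $1$. Now let $\bE_0(t)=e^{i|t|}$ for $|t|\le\pi$, a semicircle run there and back. Its periodic weak solution lies in the closed unit disc. It meets the open disc, since a pursuer on the circle with $\bP\ne\bE_0$ moves strictly inward. By Proposition~\ref{prop:nocapture}, applied to the two orientations of the circle in turn, it stays in the open disc. So $\bE_0$ is safe. The homotopy $\bE_0-\lambda\bP^*$, $0\le\lambda\le1$, shows that its index is $0$.

The boundaries of thin neighborhoods of the semicircle, smoothed and rescaled, converge to $\bE_0$. Hence some counterclockwise smooth simple closed path is safe with index $0$. Join it to the unit circle by a smooth isotopy, normalized to length $2\pi$ and unit speed. The index differs at the two ends, so some path of the isotopy is not safe. If a global solution for this path had $\liminf\rho>0$, Lemma~\ref{lem:weak} would make it converge to $\bP^*$, and the path would be safe.
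\end{proof}

By Proposition~\ref{prop:periodic}, such a path is not convex. Thus the periodic solution of \cite[Theorem~11]{Y} exists for all convex paths, but not for all smooth simple ones.

\section{The Elliptical Case}\label{sec:ellipse}
Let $K$ be the elliptical disc with semi-axes $a\ge b$, with the major axis horizontal. As a function of $\varphi$, the curvature is $f=(a^2\sin^2\varphi+b^2\cos^2\varphi)^{3/2}/(a^2b^2)$. Let $\bar f$ and $\bar\alpha$ be the means of $f$ and $1/f$ over $\varphi$. Then $L=2\pi\bar\alpha$, and Corollary~\ref{cor:smooth} applies with $B=\bar f/\bar\alpha$. In \cite{Y} the capture time is measured by the angle $\varphi_B-\varphi_0$ through which the evader turns. For a fixed interior starting point we obtain
\[
 \varphi_B-\varphi_0\sim\frac\pi{\sqrt{2\bar f\bar\alpha\,(n-1)}}\qquad(n\downarrow1).
\]
A pursuer starting on the ellipse, away from the evader, enters $\Int K$ at once. So for $n=1$ capture is impossible from every admissible point of the closed disc.

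\subsection{A uniform formula}

\begin{corollary}\label{cor:ellipse}
For all $a\ge b>0$ and $0<n<1$, with absolute constants,
\[
 r^*\asymp b\min\bigl\{\sqrt{1-n},\,(b/a)^n\bigr\},\qquad
 R^*\asymp\max\bigl\{b\sqrt{1-n},\,(1-n)a\bigr\}.
\]
\end{corollary}
\begin{proof}
We have $L\asymp a$ and $B\le2\pi\max f/L\lesssim b^{-2}$. So \eqref{eq:parseval} and Lemma~\ref{lem:beta}(b) give $\beta(r)\lesssim\min\{r^2/b^2,r/a\}$ for $r\le L$. The tangent turns from $\pi/4$ to $3\pi/4$ in time $\lesssim b^2/a$, so $\max\xi_{b^2/a}\gtrsim1$. Lemma~\ref{lem:beta}(b) gives the reverse estimate at $r=b^2/a$, and Lemma~\ref{lem:beta}(a) extends it to all $r$. Hence $\ell\asymp\max\{b\sqrt{1-n},(1-n)a\}$.

For $r\le a$, the cap $K(1,r)$ has breadth at most $2b\sqrt{2r/a}$. Conversely, let $\nu$ be arbitrary. Then $K(\nu,r)$ is the image under $\operatorname{diag}(a,b)$ of a cap of the unit disc of height at least $r/a$. It therefore contains a chord perpendicular to $\nu$ of length at least $2b\sqrt{r/a}$. Thus $\omega(\ell)\asymp\min\{1,b/\sqrt{a\ell}\}$.

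Now apply Theorem~\ref{thm:closest}. If $\sqrt{1-n}\le b/a$, then $\omega(\ell)\asymp1$ and $r^*\asymp b\sqrt{1-n}$; here $\sqrt{1-n}\le(b/a)^n$. Otherwise $r^*\asymp b\,(b/a)^n(1-n)^{(1-n)/2}$; here $(b/a)^n\le(1-n)^{n/2}$. Since $(1-n)^{(1-n)/2}\asymp1$, both cases agree with the stated formula.
\end{proof}

For comparison, the ratio of $r^*$ to $b\min\{\sqrt{1-n},(b/a)^n\}$ is $\sqrt{1+n}$ for the circle. For $a=1$ and $b=n=0.5$, the value $r^*=0.4294$ computed in \cite[Sect.~5]{Y} gives the ratio $1.21$.

\subsection{The constant for flat ellipses}
Put $k(x):=x/\sqrt{1-x^2}$ and, for $|n|<1$,
\[
 A(n):=\int_0^1k\bigl((1+n)s^{1-n}-n\bigr)\,ds .
\]

\begin{proposition}\label{prop:flat}
For fixed $0<n<1$, as $b/a\to0$,
\[
 r^*\sim2^{-n}(1-n)^{\frac{1+n}2}(1+n)^{\frac{1-n}2}\bigl(A(n)+A(-n)\bigr)^{1+n}\,\frac{b^{1+n}}{a^n}.
\]
\end{proposition}
\begin{proof}
Take $a=1$ and center $K$ at $0$, so that $L\to4$. By uniqueness, $\bP^*(t+L/2)=-\bP^*(t)$. Choose the origin of time so that $\theta(0)=-\pi/2$; then $\theta(L/2)=\pi/2$.

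\emph{Horizontal motion.} On $[0,L/2]$ we have $\cos\theta\ge0$ and $n\int|\sin\theta|\,dt\le4b$. By the antisymmetry, $\Re\bP^*=n(t-1)+o(1)$. At $t=0$ the evader is vertically below the pursuer. Hence, uniformly on $[0,L/2]$, we have $\Re\bE=\hat X+o(1)$ and $\rho=\hat\rho+o(1)$, where
\[
 \hat X(t):=1-|t-1-n|,\qquad \hat\rho(t):=\min\{(1-n)t,\ (1+n)(2-t)\}.
\]

\emph{Vertical motion.} The function $\Im\bE/b$ converges uniformly to $\operatorname{sgn}(t-1-n)(1-\hat X^2)^{1/2}$, whose derivative is $k(\hat X)$. The function $Z_b:=\Im(\bE-\bP^*)/b$ is bounded by $2$, and $\Im\bP^*/b$ has derivative $nZ_b/\rho$. By the Arzel\`a--Ascoli theorem, along subsequences $Z_b$ converges locally uniformly on $(0,2)$ to a bounded solution of $\dot Z=k(\hat X)-nZ/\hat\rho$. An integrating factor is
\[
 \mu(t)=\Bigl(\frac t{1+n}\Bigr)^{\frac n{1-n}}\quad(t\le1+n),\qquad
 \mu(t)=\Bigl(\frac{2-t}{1-n}\Bigr)^{-\frac n{1+n}}\quad(t\ge1+n).
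\]
As $\mu(0)=0$, boundedness forces $\mu Z=\int_0^t\mu\,k(\hat X)\,dt$. So the limit $Z$ is unique.

Substituting $t=(1+n)s^{1-n}$ and $2-t=(1-n)s^{1+n}$ on the two pieces gives
\[
 \int_0^2\mu\,k(\hat X)\,dt=(1-n^2)\bigl(A(n)+A(-n)\bigr).
\]
This is positive. Indeed, on $[0,2n]$ the function $k(\hat X)$ is increasing and odd about $t=n$ while $\mu$ increases, and afterwards $k(\hat X)>0$. Therefore, as $t\uparrow2$,
\begin{equation}\label{eq:Lambda}
 Z/\hat\rho\to+\infty,\qquad
 \hat\rho\,(Z/\hat\rho)^{1+n}\to\Lambda:=(1-n^2)\bigl(A(n)+A(-n)\bigr)^{1+n}.
\end{equation}

\emph{The near miss.} Fix $t<2$ close to $2$, so that $\theta(t)/b\to Z(t)/\hat\rho(t)>0$. Consider moments on the upper half of the ellipse whose abscissae tend to some $x\in(0,1)$. Their tangent angles $\varphi_1$ satisfy $(\pi-\varphi_1)/b\to k(x)$. Since $G(\pi-\psi)\sim2^{-n}\psi^{1+n}$ as $\psi\downarrow0$,
\begin{equation}\label{eq:match}
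 b^{-1-n}\rho(t)\,G(\varphi_1-\theta(t))\longrightarrow2^{-n}\hat\rho(t)\Bigl(\frac{Z(t)}{\hat\rho(t)}+k(x)\Bigr)^{1+n}.
\end{equation}

First take the moment at time $t$ itself, so that $x=\hat X(t)$. By Lemma~\ref{lem:dual}, the left-hand side of \eqref{eq:match} is then at least $b^{-1-n}G_{\max}r^*$. Next take a moment with $\rho=r^*$. Since $\rho$ has period $L/2$ and $\hat\rho>0$ on $(0,2)$, there is one at time $2+o(1)$, so that $x=n$. By Lemma~\ref{lem:dual}, the left-hand side is now at most $b^{-1-n}G_{\max}r^*$.

Letting $b\to0$ and then $t\uparrow2$, we get $b^{-1-n}G_{\max}r^*\to2^{-n}\Lambda$ from \eqref{eq:Lambda}. The value of $G_{\max}$ in \eqref{eq:G} gives the claim.
\end{proof}

\section{Conclusion}
On a closed convex path, a slower pursuer starting inside settles into a motion whose largest separation is comparable to the root $\ell$ of $\beta(\ell)=1-n$. Its closest approach is smaller by a factor comparable to $\omega(\ell)^{1+n}$, which is set by the sharpest tip at that scale. At equal speeds capture from the interior does not occur. As $n\downarrow1$, the leading term of the capture time is determined by $\beta$, or by the corner angles if there are corners. For the ellipse, this settles the equal-speed question of \cite{Y} for pursuers starting in the disc. It also gives the order of $r^*$ for all parameters and the leading term of the capture time near $n=1$.

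\section{Future Work}
We have not evaluated or optimized the absolute constants in Theorem~\ref{thm:closest}, and we do not obtain a closed formula for $r^*$ at general $(a,b,n)$. Theorem~\ref{thm:time} concerns a fixed path and starting point, and a version uniform in $K$ remains to be found. Finally, the path in Proposition~\ref{prop:nonconvex} comes from a topological argument. It would be of interest to describe geometrically the non-convex paths on which a positive separation can be maintained.

\end{document}
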